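\documentclass[a4paper]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}

\newcommand{\PP}{\mathcal{P}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\Alg}{\mathcal{A}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Dset}{D_{\mathrm{set}}}
\newcommand{\restr}[2]{#1|_{#2}}

\title{Sorting out mixed-up trees: exact disentangling numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  Matsen, Mossel and Steel showed that two binary phylogenetic trees
  can be recovered in polynomial time from their unordered restrictions
  to sets of six taxa. In this paper we find the exact number of taxa
  needed for $k$ trees, for every $k$. If the restrictions are recorded
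  as sets, as in their theorem, the number is $3k-3$ for $k\geq 3$. If
  they are recorded with multiplicities or weights, it is
  $3(\lfloor\log_2 k\rfloor+1)$ for $k\geq 2$; this closes the gap
  between the bounds of Humphries and Sullivant. Both results also hold
  for non-binary trees. For binary trees on $n$ taxa we give algorithms
  which inspect only $k^{O(1)}n\log n$ subsets, none larger than the
  optimal size. For fixed $k$ the order $n\log n$ is best possible, and
  for two trees it replaces a running time of $O(n^7)$. Finally, we
  show that clocklike mixtures of two trees are identifiable under
  every random cluster model with at least three states, but not under
  the two state symmetric (CFN) model.
\end{abstract}

Different parts of a genome may have evolved on different trees. When
they are analyzed together, the expected site pattern frequencies are a
weighted average of those produced by the individual trees. Such an
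average is called a phylogenetic mixture, and a basic problem is to
decide whether it determines the trees that went into it.

For one tree, problems of this kind reduce to four taxa, because a tree
is determined by its quartets \cite{semple-steel}. For several trees
there is an extra difficulty. One may know which trees appear on every
small set of taxa without knowing which of these small trees belong
together. How large must the sets be for this ambiguity to disappear?
There are two versions of the question, according to whether one can
count trees whose restrictions coincide.

\begin{defn}
  For a set $\PP$ of trees on a taxon set $X$, and $Y\subseteq X$, let
  $\restr{\PP}{Y}=\{\restr{T}{Y}:T\in\PP\}$ be the set of trees induced
  on $Y$. Let $\Dset(k)$ be the least $s$ such that, for every $X$, any
  two different sets of at most $k$ binary trees on $X$ have different
  restrictions to some $Y$ with $|Y|\leq s$. Define $D(k)$ in the same
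  way for multisets of $k$ binary trees, with the restrictions also
  taken as multisets. We call these the \emph{disentangling numbers}.
\end{defn}

Both numbers equal four when $k=1$. Matsen, Mossel and Steel
\cite[Theorem~23]{mms} introduced the set version and proved that
$\Dset(2)=6$. Their proof gives an $O(n^7)$ algorithm for $n$ taxa, and
they suggested that a faster one might exist. Humphries
\cite{humphries} then treated general $k$, obtaining a lower bound of
$3(\lfloor\log_2k\rfloor+1)$ and an upper bound of $3k$ (we quote these
from \cite{sullivant}). Sullivant \cite{sullivant}, using a theorem of
Kahle \cite{kahle}, narrowed the range for multisets to
\[
  3(\lfloor\log_2k\rfloor+1)\;\leq\;D(k)\;\leq\;
  3(\lfloor\log_2k\rfloor+1)+1,
\]
and showed that the lower value is correct for rooted trees. Long and
Sullivant \cite{long-sullivant} proved $D(3)=6$ by a case analysis, as
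a step towards the identifiability of three class Jukes--Cantor
mixtures. More recently, Basire and Hendriksen \cite{buckets} have
studied the recovery of two rooted trees from their pooled subtrees. To
our knowledge, $D(k)$ has not been determined for any $k\geq4$, nor
$\Dset(k)$ for any $k\geq3$.

The first section below determines both numbers
(Theorems~\ref{thm:weights} and~\ref{thm:sets}). For all $k\geq2$,
\[
  D(k)=3(\lfloor\log_2k\rfloor+1)
  \qquad\mbox{and}\qquad
  \Dset(k)=\max\{6,\,3k-3\}.
\]
Thus the six taxa of \cite{mms} are enough for three trees, and the
logarithmic bound for multisets does not carry over to the original
problem for sets. The upper bounds allow non-binary trees. The first of
them also allows arbitrary weights, and it places no limit on the
number of trees in the competing collection.

The second section concerns reconstruction. We show that $k$ binary
trees can be found from $k^{O(1)}n\log n$ restrictions, none of them to
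a set larger than the relevant disentangling number
(Theorem~\ref{thm:alg}). We then return to mixtures. In
\cite[Theorem~28]{mms}, the identifiability of clocklike mixtures of
two trees was reduced to a hypothesis about one configuration on six
taxa. We prove that hypothesis for random cluster models with three or
more states and give a counterexample for the CFN model
(Theorem~\ref{thm:clock}).

\section{The disentangling numbers}

In this section a \emph{tree on $X$} is an unrooted tree with leaf set
$X$ whose interior vertices have degree at least three, taken up to
isomorphism fixing $X$. It need not be binary. We put $n=|X|$, and
abbreviate $\restr{T}{X\setminus\{x\}}$ to $T-x$ and
$\restr{\PP}{X\setminus\{x\}}$ to $\PP-x$. If $\mu$ is a probability
distribution on the trees on $X$, then $\restr{\mu}{Y}$ denotes the
distribution of $\restr{T}{Y}$ when $T$ is drawn from $\mu$.

\begin{thm}
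  \label{thm:weights}
  Let $k\geq2$ and $m=\lfloor\log_2k\rfloor+1$. Let $\mu$ and $\nu$ be
  probability distributions on the trees on $X$, where $\mu$ is
  supported on at most $k$ trees and $\nu$ is arbitrary. If
  $\restr{\mu}{Y}=\restr{\nu}{Y}$ whenever $|Y|\leq3m$, then $\mu=\nu$.
  Furthermore, $D(k)=3m$.
\end{thm}

\begin{thm}
  \label{thm:sets}
  Let $k\geq3$, and let $\PP$ and $\QQ$ be sets of at most $k$ trees on
  $X$. If $\restr{\PP}{Y}=\restr{\QQ}{Y}$ whenever $|Y|\leq3k-3$, then
  $\PP=\QQ$. Furthermore, $\Dset(k)=3k-3$.
\end{thm}

The known upper bound on $D(k)$ can be proved by repeatedly dividing a
collection of trees in two according to the tree induced on a quartet
\cite{long-sullivant}. The first division uses four leaves and each
later one uses three more. Our main observation, Lemma~\ref{lem:key},
is that the first quartet can be chosen so that the second division
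needs only two new leaves, in both parts. For sets we need one further
step, which shows that two collections that are hard to tell apart
cannot have a tree in common.

\subsection{Moving a single leaf}

A \emph{quartet} is a four element subset $q$ of $X$. It
\emph{separates} the trees $S$ and $T$ if
$\restr{S}{q}\neq\restr{T}{q}$. A rooted tree is determined by its
rooted triples \cite[Theorem~6.4.1]{semple-steel}. Using a leaf as the
root, we may state this as follows:
\begin{equation}
  \label{eq:root}
  \mbox{if $S\neq T$ and $\rho\in X$, then some quartet containing
  $\rho$ separates $S$ and $T$.}
\end{equation}
Define
\[
  A(S,T)=\{x\in X: S-x=T-x\}.
\]
The next lemma is elementary. For binary trees, part (ii) is close to
\cite[Lemma~24]{mms}, and the observation in part (iii) is used in the
proof of \cite[Theorem~3.9]{long-sullivant}.

\begin{lem}
  \label{lem:basic}
  Let $S\neq T$ be trees on $X$, with $n\geq5$. Then
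  \begin{itemize}
    \item[(i)] every quartet separating $S$ and $T$ contains $A(S,T)$;
    \item[(ii)] at least $n-3$ quartets separate $S$ and $T$;
    \item[(iii)] $|A(S,T)|\leq3$.
  \end{itemize}
\end{lem}

\begin{proof}
  If $S-x=T-x$, then $S$ and $T$ agree on every quartet avoiding $x$.
  This is (i). For (ii), fix a separating quartet $q$. For each
  $y\notin q$ the restrictions of $S$ and $T$ to $q\cup\{y\}$ differ,
  so (\ref{eq:root}) gives a separating quartet which contains $y$ and
  lies in $q\cup\{y\}$. These $n-4$ quartets differ from each other and
  from $q$. In particular there are two separating quartets. They share
  at most three leaves, so (iii) follows from (i).
\end{proof}

We need some language for attaching a leaf. Let $R$ be a tree with at
least three leaves, and regard its edges as line segments. A
\emph{position} in $R$ is an interior vertex or the midpoint of an
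edge. The trees $T$ with $T-x=R$ are obtained by joining the new leaf
$x$ to a position in $R$. The \emph{branches} at an interior vertex $v$
are the components left when the point $v$ is removed. If the leaves
$a,b,c$ lie in three different branches at $v$, then
\begin{equation}
  \label{eq:branch}
  \restr{T}{\{a,b,c,x\}}=ax|bc
  \quad\Longleftrightarrow\quad
  \mbox{$x$ is attached in the branch containing $a$.}
\end{equation}
The path between two different positions, endpoints included, always
contains an interior vertex. At any such vertex, some branch contains
exactly one of the two positions.

\begin{lem}
  \label{lem:key}
  Let $n\geq5$, and let $T_0\neq T_1$ be trees on $X$ with
  $T_0-x=T_1-x$ for some leaf $x$. Then there are a quartet $q$
  separating $T_0$ and $T_1$, and a leaf $y\notin q$, with the
  following property. If $i\in\{0,1\}$ and $S\neq T_i$ satisfies
  $S-y=T_i-y$, then there is a leaf $z$ such that
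  \[
    \restr{S}{q\cup\{y,z\}}\neq\restr{T_i}{q\cup\{y,z\}}.
  \]
\end{lem}

\begin{proof}
  The trees $T_0$ and $T_1$ arise by attaching $x$ at different
  positions $p_0$ and $p_1$ of the tree $R=T_0-x$, which has at least
  four leaves. Choose an interior vertex $v$ of $R$ and a branch $K$ at
  $v$ containing exactly one of $p_0$ and $p_1$.

  We first find leaves $a,b,c$ in three different branches at $v$, with
  $a$ in $K$, and a fourth leaf $y$ of $R$ having the same neighbor as
  one of $a,b,c$. If $R$ is a star, this is immediate. Otherwise some
  branch $K'$ at $v$, possibly $K$ itself, contains an interior vertex.
  An interior vertex of $K'$ farthest from $v$ is adjacent to at least
  two leaves. Choose three branches including $K$ and $K'$, use one of
  those two leaves to represent $K'$, and let $y$ be the other.

  By (\ref{eq:branch}), the quartet $q=\{a,b,c,x\}$ separates $T_0$ and
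  $T_1$. We claim that in each $T_i$ the neighbor of $y$ lies on a path
  between two leaves of $q$. If $p_i$ is the midpoint of the pendant
  edge of $y$, this neighbor is adjacent to $x$, and so lies on the
  path from $x$ to $a$. Otherwise it is the neighbor of $y$ in $R$,
  which by construction lies on a path between two of $a,b,c$. This
  proves the claim.

  Now fix $i$ and $S$ as in the statement. Then $T_i$ and $S$ arise by
  attaching $y$ at different positions $p$ and $p'$ of $R'=T_i-y$. By
  the claim, $p$ lies on the path between two leaves $s,t\in q$. Let
  $w$ be the first interior vertex of $R'$ on the path from $p$ to
  $p'$. Either $w=p$, or $w$ is an end of the edge with midpoint $p$.
  In both cases $w$ lies on the path from $s$ to $t$, so $s$ and $t$
  lie in different branches at $w$. Let $L$ be a branch at $w$
  containing exactly one of $p$ and $p'$. Choose a leaf $z$ from a
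  branch at $w$ which contains neither $s$ nor $t$, using $L$ if $L$ is
  such a branch. Then $s,t,z$ lie in three different branches, one of
  which is $L$. By (\ref{eq:branch}), the quartet $\{s,t,z,y\}$
  separates $S$ and $T_i$.
\end{proof}

\subsection{Trees with weights}

Let $\PP$ and $\QQ$ be disjoint sets of trees on $X$, not both empty.
We call the pair $(\PP,\QQ)$ \emph{balanced at $x$} if $\PP-x=\QQ-x$.
In that case both sets are nonempty, and for each tree $T$ in one of
them there is a tree $S\neq T$ in the other with $S-x=T-x$.

Given $T\in\PP\cup\QQ$ and $Z\subseteq X$, the \emph{part of $T$ over
$Z$} is the pair obtained from $(\PP,\QQ)$ by keeping only the trees
that agree with $T$ on $Z$. Two trees which agree on $X\setminus\{x\}$
agree on every set avoiding $x$. Hence if $(\PP,\QQ)$ is balanced at a
leaf $x\notin Z$, then so is each of its parts over $Z$.

The following lemma is a form of Sullivant's bound for rooted trees
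\cite{sullivant}. Its proof is the halving argument of
\cite[Theorem~3.5]{long-sullivant}.

\begin{lem}
  \label{lem:halve}
  Let $j\geq0$. If $(\PP,\QQ)$ is balanced at every leaf of a proper
  subset $W$ of $X$ with $|W|\geq3j+1$, then $|\PP|\geq2^j$.
\end{lem}

\begin{proof}
  Both sets are nonempty, which settles the case $j=0$. For $j\geq1$,
  choose $T_0\in\PP$, $T_1\in\QQ$ and $\rho\in X\setminus W$. By
  (\ref{eq:root}), some quartet $q$ containing $\rho$ separates $T_0$
  and $T_1$. The parts of $T_0$ and $T_1$ over $q$ have no tree in
  common. Each is balanced at every leaf of $W\setminus q$, a set of
  size at least $3(j-1)+1$. By induction, each contains at least
  $2^{j-1}$ members of $\PP$.
\end{proof}

The lemma requires a spare leaf outside $W$. Lemma~\ref{lem:key} lets
us do without it.

\begin{prop}
  \label{prop:balanced}
  Let $m\geq2$ and $n\geq3m+1$. If $(\PP,\QQ)$ is balanced at every
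  leaf of $X$, then $|\PP|\geq2^m$.
\end{prop}

\begin{proof}
  Choose a leaf $x$ and trees $T_0\in\PP$ and $T_1\in\QQ$ with
  $T_0-x=T_1-x$. Take $q$ and $y$ from Lemma~\ref{lem:key}. Since the
  pair is balanced at $y$, for $i=0,1$ there is a tree
  $S_i\in\PP\cup\QQ$ with $S_i\neq T_i$ and $S_i-y=T_i-y$. The lemma
  gives a set $Z_i\supseteq q$ of at most six leaves on which $S_i$ and
  $T_i$ differ.

  Consider the parts of $T_0$ and $S_0$ over $Z_0$, and the parts of
  $T_1$ and $S_1$ over $Z_1$. The two parts over $Z_i$ have no tree in
  common. Because $y\notin q$, every tree in either of them induces
  $\restr{T_i}{q}$ on $q$. As $q$ separates $T_0$ and $T_1$, no two of
  the four parts have a tree in common. Each part over $Z_i$ is
  balanced at every leaf of $X\setminus Z_i$, a proper subset of $X$ of
  size at least $3(m-2)+1$. Lemma~\ref{lem:halve} now gives
  $|\PP|\geq4\cdot2^{m-2}$.
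\end{proof}

Both of our lower bounds use trees constructed by Humphries
\cite{humphries} (see \cite{sullivant}). Let $m\geq2$, and let $X$ be
the union of $m$ disjoint triples $X_i=\{a_i,b_i,c_i\}$. Fix a binary
tree with $m$ leaves, which is a single edge if $m=2$. For
$\epsilon\in\{0,1\}^m$, form the binary tree $H_\epsilon$ on $X$ by
identifying the $i$th leaf of the fixed tree with the root of
$((a_i,b_i),c_i)$ if $\epsilon_i=0$, and with the root of
$((a_i,c_i),b_i)$ if $\epsilon_i=1$. These $2^m$ trees are distinct,
since they have different cherries. Moreover,
\begin{equation}
  \label{eq:forget}
  \mbox{if $X_i\not\subseteq Y$, then $\restr{H_\epsilon}{Y}$ does not
  depend on $\epsilon_i$.}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:weights}]
  Suppose that $\mu\neq\nu$, and let $Y$ be minimal such that
  $\restr{\mu}{Y}\neq\restr{\nu}{Y}$. By hypothesis $|Y|\geq3m+1$. Let
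  $\PP$ and $\QQ$ be the sets of trees on $Y$ at which
  $\sigma=\restr{\mu}{Y}-\restr{\nu}{Y}$ is positive and negative,
  respectively. Take $x\in Y$ and a tree $R$ on $Y\setminus\{x\}$. By
  minimality, the sum of $\sigma(T)$ over the trees with $T-x=R$ is
  zero. This sum therefore has a positive term exactly when it has a
  negative one, so $(\PP,\QQ)$ is balanced at $x$.
  Proposition~\ref{prop:balanced} gives $|\PP|\geq2^m>k$. This is
  impossible, because $\PP$ lies in the support of $\restr{\mu}{Y}$.

  Dividing multiplicities by $k$ turns a multiset of $k$ trees into a
  distribution, so $D(k)\leq3m$. For the reverse inequality we follow
  Humphries. Compare the $2^{m-1}\leq k$ trees $H_\epsilon$ having
  $\sum_i\epsilon_i$ even with the $2^{m-1}$ trees having
  $\sum_i\epsilon_i$ odd. If $|Y|<3m$, then $X_i\not\subseteq Y$ for
  some $i$. By (\ref{eq:forget}), changing $\epsilon_i$ is then a
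  bijection between the two collections which preserves restrictions to
  $Y$. Adding $k-2^{m-1}$ copies of one tree to each collection shows
  that $D(k)\geq3m$.
\end{proof}

\subsection{Sets of trees}

With multiplicities, a tree belonging to both collections can be
cancelled. With sets it cannot, since its restrictions may hide those
of other trees. We call a tree $T$ a \emph{phantom} for $\PP$ if
$T\notin\PP$, and yet $T-x\in\PP-x$ for every $x\in X$.

\begin{lem}
  \label{lem:phantom}
  Let $k\geq3$ and $n\geq3k-2$. Suppose that $|\PP|\leq k$ and that $T$
  is a phantom for $\PP$. Then $|\PP|=k$, and any distinct
  $S_1,\ldots,S_j\in\PP$ satisfy
  \[
    |A(T,S_1)\cup\cdots\cup A(T,S_j)|\geq3j-2.
  \]
\end{lem}

\begin{proof}
  The sets $A(T,S)$ with $S\in\PP$ cover $X$, and each has at most
  three elements by Lemma~\ref{lem:basic}(iii). So there are $k$ of
  them, and any $j$ of them cover at least $n-3(k-j)\geq3j-2$ leaves.
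\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sets}]
  Suppose that $\PP\neq\QQ$. After restricting to a minimal set of
  leaves on which they differ, we may assume that $n\geq3k-2\geq7$ and
  that $\PP-x=\QQ-x$ for all $x\in X$. By symmetry we may take
  $T\in\PP\setminus\QQ$. This tree is a phantom for $\QQ$, so $|\QQ|=k$
  by Lemma~\ref{lem:phantom}. Since $|\PP\setminus\{T\}|<k$, there is
  also a tree $S\in\QQ\setminus\PP$, and $S$ is a phantom for $\PP$.

  We claim that $\PP$ and $\QQ$ are disjoint. Suppose that $U$ belongs
  to both. A quartet which separates $S$ and $T$ must separate $U$ from
  at least one of them. By Lemma~\ref{lem:basic}(i), it then contains
  one of the two sets
  \[
    A(T,S)\cup A(T,U),\qquad A(S,T)\cup A(S,U).
  \]
  Each of these sets has at least four elements, by
  Lemma~\ref{lem:phantom} applied to $\QQ$ and to $\PP$ respectively.
  Thus at most two quartets separate $S$ and $T$. But
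  Lemma~\ref{lem:basic}(ii) provides at least $n-3\geq4$, and the claim
  follows.

  The pair $(\PP,\QQ)$ is therefore balanced at every leaf.
  Proposition~\ref{prop:balanced} with $m=k-1$ gives $k\geq2^{k-1}$,
  which is false for $k\geq3$. Hence $\PP=\QQ$, and
  $\Dset(k)\leq3k-3$.

  For the lower bound, take the trees $H_\epsilon$ with $m=k-1$. Let
  $e_1,\ldots,e_m$ be the unit vectors, and put
  \[
    \PP=\{H_{e_1},\ldots,H_{e_m}\},\qquad \QQ=\PP\cup\{H_0\}.
  \]
  If $|Y|<3m$, then $X_i\not\subseteq Y$ for some $i$, and
  $\restr{H_0}{Y}=\restr{H_{e_i}}{Y}$ by (\ref{eq:forget}). So
  $\restr{\PP}{Y}=\restr{\QQ}{Y}$, although $\PP\neq\QQ$.
\end{proof}

\noindent{\bf Remark} \ The proof does not use the case of two trees.
Since $\Dset(2)\leq\Dset(3)=6$, it contains a new proof of that case.
The matching lower bound is given by the pairs $\{H_{00},H_{11}\}$ and
$\{H_{01},H_{10}\}$, which form the six taxon example of \cite{mms}.

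\section{Reconstruction}

In this section all trees are binary. We first show how to find the
trees from their restrictions, and then apply the result to
phylogenetic mixtures.

\subsection{Algorithms}

An algorithm is given $X$ and $k$, and learns about an unknown set
$\PP$ or distribution $\mu$ through \emph{queries}. A query names a set
$Y\subseteq X$, which may depend on earlier answers. The answer is
$\restr{\PP}{Y}$, or the support of $\restr{\mu}{Y}$ together with its
weights. As usual, an operation on a taxon name or a pointer takes unit
time.

\begin{thm}
  \label{thm:alg}
  There are deterministic algorithms with the following properties for
  all $k\geq2$.
  \begin{itemize}
    \item[(i)] A set of at most $k$ binary trees on $X$ is recovered in
      time $k^{O(1)}n\log n$, from queries of size at most $\Dset(k)$.
    \item[(ii)] A distribution on at most $k$ binary trees on $X$, with
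      rational weights of total bit length $b$, is recovered in time
      $(kb)^{O(1)}n\log n$, from $k^{O(1)}n\log n$ queries of size at
      most $D(k)$.
  \end{itemize}
  For fixed $k$, both problems require $\Omega(n\log n)$ such queries
  in the worst case.
\end{thm}

The proof begins by showing that somewhat larger queries can be
simulated.

\begin{lem}
  \label{lem:local}
  Let $|Y|\leq3k+1$. In case (i), $\restr{\PP}{Y}$ can be computed in
  time $k^{O(1)}$. In case (ii), $\restr{\mu}{Y}$ can be computed in
  time $(kb)^{O(1)}$. Each computation uses $k^{O(1)}$ queries of the
  permitted size.
\end{lem}

\begin{proof}
  We start with sets. If $k\leq4$, then $|Y|\leq13$. We make all
  permitted queries inside $Y$ and find, by exhaustive search, the
  unique set of at most $k$ trees consistent with the answers.

  Let $k\geq5$. It is enough to compute $\restr{\PP}{Y}$ from the sets
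  $\restr{\PP}{Y\setminus\{x\}}$, $x\in Y$, when
  $3k-2\leq|Y|\leq3k+1$. Indeed, the resulting recursion reaches sets
  of size $3k-3$ within four levels, and so makes $O(k^4)$ queries. Let
  $\CC$ consist of the binary trees $T$ on $Y$ such that
  $T-x\in\restr{\PP}{Y\setminus\{x\}}$ for all $x\in Y$. To list $\CC$,
  fix $x_0\in Y$, attach it to each edge of each tree in
  $\restr{\PP}{Y\setminus\{x_0\}}$, and test the $O(k^2)$ resulting
  trees. The set $\CC$ consists of $\restr{\PP}{Y}$ and its binary
  phantoms.

  Suppose that $T$ is a phantom. By Lemma~\ref{lem:phantom},
  $\restr{\PP}{Y}$ has exactly $k$ members. No quartet separates $T$
  from three of them, since by Lemmas~\ref{lem:basic}(i)
  and~\ref{lem:phantom} it would have to contain seven leaves. So on
  each quartet $T$ agrees with at least $k-2>k/2$ of the members. This
  determines all the quartet trees of $T$, and therefore there is at
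  most one phantom. It follows that $\restr{\PP}{Y}=\CC$ if
  $|\CC|\leq k$. Otherwise $|\CC|=k+1$, and one tree must be deleted.
  By Theorem~\ref{thm:sets}, exactly one of the $k+1$ choices has the
  correct restrictions to all the sets $Y\setminus\{x\}$.

  We turn to distributions, and write $D(k)=3m$. First let $|Y|=3m+1$.
  Query every $Y\setminus\{x\}$. Attaching a fixed leaf $x_0$ in all
  ways to the trees in the support of $\restr{\mu}{Y\setminus\{x_0\}}$
  gives $O(km)$ trees, which include the support of $\restr{\mu}{Y}$.
  We seek nonnegative weights $\nu$ on these trees such that
  \[
    \restr{\nu}{Y\setminus\{x\}}=\restr{\mu}{Y\setminus\{x\}}
    \quad\mbox{for all }x\in Y.
  \]
  This is a linear program with $O(km^2)$ nontrivial equations, so it
  can be solved in polynomial time \cite{schrijver}. By
  Theorem~\ref{thm:weights}, its only solution is $\restr{\mu}{Y}$.
  Here it matters that the theorem puts no bound on the support of
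  $\nu$.

  Now let $Y$ be larger. Fix $\rho\in Y$, and list the $N=O(k^3)$
  quartets $q_1,\ldots,q_N$ in $Y$ that contain $\rho$. Let $\mu_t$ be
  the distribution of the vector
  $(\restr{T}{q_1},\ldots,\restr{T}{q_t})$ under $\mu$. Its support has
  at most $k$ elements. A tree can be built from its rooted triples in
  polynomial time, so $\mu_N$ yields $\restr{\mu}{Y}$. As $\mu_0$ is
  trivial, it remains to compute $\mu_{t+1}$ from $\mu_t$.

  For this we use the partial identification idea of Wigderson and
  Yehudayoff \cite{wy}. Given a nonempty set of at most $k$ vectors,
  choose a coordinate on which they are not all equal, keep those
  having its least frequent value, and continue until one vector
  remains. Each step at least halves the set, so at most
  $\lfloor\log_2k\rfloor=m-1$ coordinates are used. Remove the surviving
  vector from the original set and repeat. This orders the support of
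  $\mu_t$ as $v_1,\ldots,v_s$, and gives sets $I_1,\ldots,I_s$ of at
  most $m-1$ coordinates, such that no $v_j$ with $j>i$ agrees with
  $v_i$ on $I_i$.

  The set $Z_i=q_{t+1}\cup\bigcup_{l\in I_i}q_l$ has at most $3m+1$
  elements, so we can compute $\restr{\mu}{Z_i}$. For each tree $\tau$
  on $q_{t+1}$, it tells us the value of
  \[
    \sum_{j\,:\,v_j\text{ agrees with }v_i\text{ on }I_i}
    \mu_{t+1}(v_j,\tau).
  \]
  This sum has a term with $j=i$, and all its other terms have $j<i$.
  We can thus find $\mu_{t+1}(v_i,\tau)$ for $i=1,\ldots,s$ in turn.
  All these values are sums of weights of $\mu$, and so have $O(b)$
  bits.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
  There is a deterministic algorithm $\Alg$ which reconstructs one
  rooted binary tree in time $O(n\log n)$ by asking for its rooted
  triples \cite{klw,brodal}. Fixing $\rho\in X$ as the root, we regard
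  $\Alg$ as reconstructing an unrooted tree by asking about quartets
  which contain $\rho$. In case (ii), let $\PP$ be the support of
  $\mu$.

  We maintain a set $Z$ containing $\rho$ such that $|Z|\leq3r-2$,
  where $r\leq k$ is the number of trees in $\restr{\PP}{Z}$. Initially
  $Z=\{\rho\}$ and $r=1$. A \emph{round} consists of one run of $\Alg$
  for each $R\in\restr{\PP}{Z}$. When the run for $R$ asks about a
  quartet $q$, we have $|Z\cup q|\leq3k+1$. We compute
  $\restr{\PP}{Z\cup q}$ by Lemma~\ref{lem:local}, and examine those of
  its members that induce $R$ on $Z$. If they agree on $q$, we give
  $\Alg$ their common quartet tree. If not, we abandon the round,
  replace $Z$ by $Z\cup q$, and start a new round. This adds at most
  three leaves to $Z$ and increases $r$. So the bound on $|Z|$ is
  preserved, and there are at most $k$ rounds.

  The answers given in the run for $R$ are correct for every $T\in\PP$
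  with $\restr{T}{Z}=R$. Hence the run takes $O(n\log n)$ steps, and if
  it finishes, its output equals every such $T$. The last round thus
  outputs exactly the members of $\PP$, one for each $R$. In case (ii)
  their weights are read from $\restr{\mu}{Z}$. There are at most $k^2$
  runs in all, which gives the stated bounds.

  For the lower bound, suppose that the unknown collection is a single
  tree. There are $(2n-5)!!=2^{\Omega(n\log n)}$ possibilities, while
  the number of possible answers to a query is bounded in terms of $k$.
\end{proof}

\subsection{Models}

Consider a family of phylogenetic mixtures, each using at most $k$
binary topologies, where $k\geq2$. Call the family \emph{closed under
restriction} if the marginal on $Y$ of a member with trees $T_i$ is a
member with trees $\restr{T_i}{Y}$ and the same class weights. Applying
the preceding theorems to the marginals extends
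\cite[Corollary~25]{mms} from two trees to $k$.

\begin{cor}
  \label{cor:models}
  Suppose that the family is closed under restriction. If the site
  pattern distribution determines the set of topologies for mixtures on
  $\Dset(k)$ taxa, then it does so on any larger number of taxa. If it
  determines the topologies and their total weights on $D(k)$ taxa,
  then it also does so on any larger number. \qed
\end{cor}

We finish with the clocklike mixtures studied in \cite{mms}. In the
\emph{random cluster model} we fix a positive distribution $\pi$ on a
finite set of states. An edge of length $\gamma\in(0,\infty)$ is open
with probability $e^{-\gamma}$, independently of the other edges. The
open components partition the leaves into blocks, and each block
receives an independent state drawn from $\pi$. The CFN and
Jukes--Cantor models have $\pi$ uniform on two and four states
respectively. Branch lengths are \emph{clocklike} if some point of the
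tree is equidistant from all leaves.

\begin{thm}
  \label{thm:clock}
  Let $n\geq6$. Consider two class mixtures under the random cluster
  model with a common $\pi$, where each class has positive weight and
  has clocklike branch lengths on a binary tree.
  \begin{itemize}
    \item[(i)] With at least three states, every such mixture
      determines its set of topologies. This set can be found from
      $O(n\log n)$ of the marginals on six taxa.
    \item[(ii)] Under the CFN model, there are two such mixtures which
      have the same site pattern distribution and no topology in
      common.
  \end{itemize}
\end{thm}

We use the trees $H_\epsilon$ with $(a_1,b_1,c_1)=(1,2,3)$ and
$(a_2,b_2,c_2)=(4,5,6)$. All four have the split $123|456$, and their
cherries are
\[
  H_{00}:12,\,45\qquad H_{11}:13,\,46\qquad
  H_{01}:12,\,46\qquad H_{10}:13,\,45.
\]
We also need two facts from \cite[Observation~26 and Lemma~27]{mms}.
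First, a clocklike mixture on two trees determines the union of their
sets of splits. Second, if two different pairs of binary trees on six
taxa have the same union of splits, then after relabeling they are
$\{H_{00},H_{11}\}$ and $\{H_{01},H_{10}\}$.

The statistic in the proof below is a linear invariant in the tradition
of Lake \cite{lake}. Allman, Petrovi\'c, Rhodes and Sullivant
\cite{aprs} used a linear invariant for the same two pairs in their
proof of generic identifiability under the Jukes--Cantor and Kimura two
parameter models.

\begin{proof}[Proof of Theorem~\ref{thm:clock}]
  Write $\xi_i$ for the state at leaf $i$. These mixtures are closed
  under restriction. By the two facts above, Corollary~\ref{cor:models}
  and Theorem~\ref{thm:alg}(i), part (i) will follow once we can tell a
  mixture on $\{H_{00},H_{11}\}$ from one on $\{H_{01},H_{10}\}$.

  The distribution $\pi$ is the marginal at any one leaf. As there are
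  at least three states, we can choose real functions $f$ and $g$ which
  have mean zero and are orthonormal with respect to $\pi$. Put
  \[
    \Phi=f(\xi_2)f(\xi_5)
    \bigl[f(\xi_1)g(\xi_3)-g(\xi_1)f(\xi_3)\bigr]
    \bigl[f(\xi_4)g(\xi_6)-g(\xi_4)f(\xi_6)\bigr].
  \]
  Condition on the partition into blocks. The expectation of $\Phi$ is
  zero if some block is a singleton, if $1$ and $3$ share a block, or
  if $4$ and $6$ share a block. When the two leaves of a cherry lie in
  different blocks, one of them is a singleton. Hence $\EE\Phi=0$ on
  any tree with the cherry $13$ or $46$, and in particular on $H_{11}$,
  $H_{01}$ and $H_{10}$.

  On $H_{00}$, a partition that contributes must put $1$ with $2$ and
  $4$ with $5$. The block of $3$ avoids $1$ and $2$, so it meets
  $\{4,5,6\}$. Likewise the block of $6$ meets $\{1,2,3\}$. Both open
  components then contain the central edge, so they coincide, and the
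  partition is $12|36|45$. This partition has positive probability.
  Given it, averaging over the states of the blocks $12$ and $45$
  leaves $g(\xi_3)^2$, which has mean one. So $\EE\Phi>0$ for every
  mixture on $\{H_{00},H_{11}\}$, while $\EE\Phi=0$ for every mixture
  on $\{H_{01},H_{10}\}$. This proves (i).

  For (ii), first let $n=6$. Root $H_{00}$ on the pendant edge of leaf
  $1$, giving the rooted tree $(1,(2,(3,(6,(4,5)))))$. Choose positive
  branch lengths making this root equidistant from the leaves. The
  resulting distances $\delta$ satisfy
  \begin{equation}
    \label{eq:clock}
    \delta(1,2)=\delta(1,3),\qquad
    \delta(i,5)=\delta(i,6)\quad\mbox{for }i=2,3.
  \end{equation}
  Obtain clocklike branch lengths on $H_{10}$, $H_{01}$ and $H_{11}$ by
  applying the permutations $(2\,3)$, $(5\,6)$ and $(2\,3)(5\,6)$ to
  the labels. Take the states to be $\pm1$, and for $J\subseteq X$ let
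  $M_\epsilon(J)$ be the expectation of $\prod_{i\in J}\xi_i$ on
  $H_\epsilon$. These moments determine the site pattern distribution.
  So the two mixtures with weights $(\frac12,\frac12)$ coincide,
  provided that
  \begin{equation}
    \label{eq:moments}
    M_{00}(J)+M_{11}(J)=M_{01}(J)+M_{10}(J)\quad\mbox{for all }J.
  \end{equation}
  If $|J|$ is odd, all four terms vanish. If $J$ is fixed by $(2\,3)$
  or by $(5\,6)$, the terms on the two sides are equal in pairs. The
  remaining sets are $\{i,j\}$ and $\{1,4,i,j\}$, with $i\in\{2,3\}$
  and $j\in\{5,6\}$. For these,
  \[
    M_{00}(\{i,j\})=e^{-\delta(i,j)},\qquad
    M_{00}(\{1,4,i,j\})=e^{-\delta(1,i)-\delta(4,j)}.
  \]
  By (\ref{eq:clock}), the first expression does not depend on $j$ and
  the second does not depend on $i$. The terms of (\ref{eq:moments})
  are therefore equal in pairs in these cases too.

  For $n>6$, attach the same clocklike rooted binary tree with $n-5$
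  leaves at leaf $1$ of each of the four trees, and lengthen the other
  five pendant edges by its height. The new trees are clocklike and
  distinct. Their site patterns are obtained from the old ones by a
  random transformation which is the same for all four trees, so the
  two mixtures remain equal.
\end{proof}

\section{Conclusion}

The number of taxa needed to disentangle $k$ unrooted trees is now
known exactly. It is logarithmic in $k$ when the restrictions carry
weights and linear in $k$ when they do not. In both cases, restrictions
of the optimal size allow binary trees to be reconstructed in time that
is polynomial in $k$ and nearly linear in the number of taxa.

Our algorithms assume exact answers, and it would be useful to know how
they should be modified when the small trees are estimated from finite
sequences. We have not tried to optimize their dependence on $k$.
Finally, Theorem~\ref{thm:clock} leaves one random cluster model
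undecided, namely two states with unequal frequencies.

\end{document}
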